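\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{One-Pass Determinantal Sampling -- a Musical Chairs Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study volume sampling, and more generally sampling from a $k$-determinantal point process, when the items arrive in a stream and only a few can be stored. Deshpande and Vempala approximated volume sampling up to a factor $k!$ in $O(k)$ passes, and asked whether fewer passes suffice. Later one-pass simulations of their method inherit its distortion. We give a one-pass algorithm (Streaming Musical Chairs) whose output is within total variation distance $\delta$ of the true distribution, and which stores $O(k\log k\log(k/\delta))$ items. This is optimal up to the logarithms, and is independent of the length of the stream, the dimension and the conditioning. The algorithm only compares stored items, its summaries can be merged, and it extends to strongly Rayleigh distributions. In particular, it draws a nearly uniform spanning tree of an $m$-vertex graph in one pass while storing $O(m\log^2m)$ edges. The analysis rests on a seating rule from multi-player bandits, which shows that a small batch of independent draws already hides an exact sample.
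\end{abstract}

\section{Introduction}

Determinantal point processes are a standard way to select a small and diverse subset of a data set \cite{KT}. Given a positive semidefinite kernel $L$ on $n$ items, the \emph{$k$-DPP} draws a set $S$ of size $k$ with probability proportional to $\det L_S$. When $L=AA^\top$ this is \emph{volume sampling} of the rows of $A$, a basic tool for low-rank approximation (see \cite{EKN} for a recent account). The usual samplers return to the data many times, because whether an item should be picked depends on the items already picked and on all those that might have been.

Here the items arrive one at a time, in an arbitrary order, and a discarded item is lost. For $k=1$ the problem is solved by reservoir sampling. For larger $k$, a late item can change which of the early items matter. Keeping the Gram matrix is too expensive when the dimension is large, and is not an option for general kernels. A spectral approximation of it is affordable, but the errors that it causes in $k$ successive choices add up. Deshpande and Vempala \cite{DV} used $O(k)$ passes to approximate volume sampling up to a factor $k!$, and asked whether fewer passes would do. We show that one pass and nearly $k$ stored items suffice, with no such distortion.

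Our starting point is the Musical Chairs algorithm of Rosenski, Shamir and Szlak \cite{RSS} for multi-player bandits. Its players try chairs at random, and a player who meets no collision keeps her chair for good. All players are soon seated, without any coordination. We let items be the players, and let an item collide with the seated items to the extent that they make it redundant. This game fills $k$ chairs with an exact sample after $O(k\log k)$ independent tries. A streaming algorithm cannot play the game, since it does not know the collision probabilities. But the game proves that a fresh batch of tries \emph{contains} an exact sample. Hence every item held so far is replaceable, and repeated resampling quickly forgets its starting point. We obtain the following:
\begin{itemize}
\item Given overestimates of the marginals, the Musical Chairs (MC) sampler reaches total variation error $\delta$ from any start in $\lceil\ln(k/\delta)\rceil$ rounds. With constant-factor overestimates, a round uses $O(k\log k)$ items on average.
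\item The Streaming Musical Chairs (SMC) algorithm needs no estimates. It makes one pass, stores $O(k\log k\log(k/\delta))$ items, and has error at most $\delta$. It also runs in one round of distributed communication.
\item Both results extend to strongly Rayleigh distributions on $k$-sets, and neither bound depends on $n$.
\item The distribution simulated by earlier one-pass work can be at distance $1-e^{-\Omega(k)}$ from volume sampling. Also, without repulsion, one pass may require $\Omega(n)$ items.
\end{itemize}

We define the model in Section~\ref{sec:setting}, and present the two algorithms with their guarantees in Section~\ref{sec:alg}. Section~\ref{sec:comp} compares them with adaptive sampling, Section~\ref{sec:app} gives applications, and Section~\ref{sec:disc} lists what remains open. The proofs are collected in Appendix~\ref{app}.

\subsection*{Related Work}

Volume sampling was introduced in \cite{DRVW}, and \cite{DR} gave an exact polynomial-time sampler with access to the whole matrix. The approximation in \cite{DV} is \emph{adaptive sampling}. Mahabadi, Razenshteyn, Woodruff and Zhou \cite{MRWZ} simulate adaptive sampling in one pass, even on turnstile streams, with $\mathrm{poly}(d,k,\log n)$ space for rows in $\mathbb{R}^d$. As a volume sampler, their method inherits the factor $k!$. Composable core-sets \cite{IMOR} approximate the largest determinant up to $k^{O(k)}$, and do not preserve the distribution.

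A second line of work, with random access to the data, first draws an intermediate set and then samples inside it. The exact DPP samplers of \cite{DCV,CDV} use intermediate sets of size $\mathrm{poly}(k)$. For spanning trees, the determinant-preserving sparsifiers of \cite{DPPR} have about $m^{3/2}$ edges. Anari and Derezi\'nski \cite{AD} turned intermediate sampling into a Markov chain. The closest work to ours is that of Anari, Liu and Vuong \cite{ALV}. They show that for strongly Rayleigh distributions, once the marginals have been estimated, $\mathrm{polylog}(n)$ steps of this chain with $O(k)$ items each suffice. Our MC sampler is a Poisson version of their chain. What is new is its analysis, a contraction argument that removes the dependence on $n$ and on the starting set. Lemma~\ref{lem:plant} is a version of identities in \cite{DWH}. For projection DPPs, the game in Lemma~\ref{lem:chairs} is the chain rule of \cite{HKPV} run by rejection, as in \cite{BTA}.

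Repeatedly subsampling stored items by their estimated leverage is known for graphs and matrices \cite{KL,KPPS,CMM} and for kernels \cite{CLV}. Our thinning subroutine follows that pattern. We analyze it for stable polynomials, using hyperbolic eigenvalues in the spirit of \cite{SZ}. For $k$-DPPs, it seems plausible that these leverage estimates could be combined with \cite{ALV} to give a one-pass sampler with $\mathrm{polylog}(n)$ overhead, but we know of no such statement. We are not aware of an earlier one-pass sampler with small total variation error and $\tilde O(k)$ items, or of any streaming sampler for general strongly Rayleigh distributions.

\section{Setting}\label{sec:setting}

Let $V$ be a set of $n$ items and let $k\ge2$. Each $k$-subset $S$ has a weight $\omega(S)\ge0$, and some weight is positive. For a vector $w$ indexed by $V$, write $w^S=\prod_{y\in S}w_y$ and $g(w)=\sum_S\omega(S)w^S$. For $w\ge0$ with $g(w)>0$, define
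\[
\mu_w(S)=\frac{\omega(S)w^S}{g(w)},\qquad f_y(w)=\frac{\partial_yg(w)}{g(w)}.
\]
Then $w_yf_y(w)$ is the probability that $y\in S$ under $\mu_w$, and $f_y(\alpha w)=f_y(w)/\alpha$. Our target is $\mu=\mu_{\one}$, where $\one$ is the all-ones vector. Its marginals $p_y=f_y(\one)$ sum to $k$. Items with $p_y=0$ do not occur in $g$, and we omit them from all vectors in the analysis. Quotients and inequalities between vectors are coordinatewise, $\one_S$ is the indicator of $S$, and $e_y=\one_{\{y\}}$. We write $\Poi(q)$ for a vector of independent Poisson variables with means $q_y$.

We assume that $\mu$ is \emph{strongly Rayleigh}: $g(z)\ne0$ whenever all $z_y$ have positive imaginary part. Every $k$-DPP, with $\omega(S)=\det L_S$, has this property \cite{BBL,AOR}. We use two known consequences.
\begin{itemize}
\item[(F1)] If $0\le w\le w'$ and $g(w)>0$, then $f_y(w')\le f_y(w)$ for all $y$. This follows from the inequality $g\,\partial_y\partial_zg\le\partial_yg\,\partial_zg$ of \cite{Br}.
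\item[(F2)] If $0<\Pr_{\mu_w}(a\in S)<1$, then $S\sim\mu_w(\cdot\mid a\in S)$ and $S'\sim\mu_w(\cdot\mid a\notin S)$ can be coupled so that $S\setminus\{a\}\subset S'$ \cite{FM,BBL,PP}.
\end{itemize}

The items arrive in an arbitrary order that is fixed in advance. An algorithm may output an item, or use it in an evaluation of $\omega$, only while that item is stored. So at least $k$ items must be stored. We use exact real arithmetic, and draws from standard distributions have unit cost.

For a $k$-DPP, the algorithm may evaluate $L_{xy}$ for stored $x,y$, and we make no further assumption. For other strongly Rayleigh distributions, we assume that the first $k$ items form a set of positive weight. Without some such assumption, every evaluation of $\omega$ could return zero until the last item arrives.

\section{Algorithms and Analysis}\label{sec:alg}

\subsection{The Musical Chairs (MC) Sampler}

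We start with the static case, in which all items are available and we know overestimates of the marginals. The sampler keeps $k$ seated items. In each round, a random batch of newcomers joins them, and the chairs are reassigned among those present. Throughout, let
\[
c=16+2\ln k.
\]

\begin{center}\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm: MC}\\
\textbf{Input:} intensities $q$, a set $S_0$ with $\omega(S_0)>0$, a number of rounds $R$.\\
For $r=1,\dots,R$:
\begin{enumerate}
\item Draw a fresh batch $N^{(r)}\sim\Poi(q)$.
\item Let $w=(N^{(r)}+\one_{S_{r-1}})/q$, and draw $S_r\sim\mu_w$.
\end{enumerate}
Output $S_R$.
\end{minipage}}\end{center}

Round $r$ involves only $S_{r-1}$ and the items with $N_y^{(r)}>0$.

\subsection{Analysis of the MC Sampler}

\begin{theorem}\label{thm:mc}
If $q_y\ge cp_y$ for all $y$, then for every $S_0$, the law of $S_R$ is within total variation distance $ke^{-R}$ of $\mu$.
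\end{theorem}

The theorem follows from three lemmas, proved in Appendix~\ref{app:mc}. The first describes a batch in which a true sample has been planted. Part (a) says that $\mu$ is stationary for MC.

\begin{lemma}\label{lem:plant}
Let $q>0$, let $S\sim\mu$ and $N\sim\Poi(q)$ be independent, and put $w=(N+\one_S)/q$. Then (a) given $w$, the set $S$ has law $\mu_w$, and (b) $\E f_a(w)\le p_a$ for every item $a$.
\end{lemma}

The second is the musical chairs argument. It says that a large enough batch comes with a sample already planted in it.

\begin{lemma}\label{lem:chairs}
If $q_y\ge\tau p_y$ for all $y$, then $N\sim\Poi(q)$ can be coupled with $S^*\sim\mu$ so that $\one_{S^*}\le N$ with probability at least $1-ke^{-\tau}$.
\end{lemma}

Together, these show that no particular item is likely to matter once a fresh batch is present, however badly the current set was chosen. So two runs that share their batches move closer. Let $D(S,S')=|S\setminus S'|$, which is a metric on $k$-sets.

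\begin{lemma}\label{lem:contract}
Suppose $q_y\ge cp_y$ for all $y$. One round of MC from $S$ and one round from $S'$, both sets of positive weight, can be coupled so that the expected distance between the results is at most $D(S,S')/e$.
\end{lemma}

To get Theorem~\ref{thm:mc}, start a second run from $S_0'\sim\mu$. By Lemma~\ref{lem:plant}(a), $S_R'\sim\mu$. By Lemma~\ref{lem:contract}, the runs can be coupled so that $\Pr(S_R\ne S_R')\le\E D(S_R,S_R')\le ke^{-R}$.

\subsection{The Streaming Musical Chairs (SMC) Algorithm}

In a stream the marginals are unknown, since they depend on items that have not arrived. By (F1), however, later items can only lower them. The players in \cite{RSS} infer the size of the crowd from how often they collide. In the same way, we measure the crowd around a stored item by its chance of getting a chair among the stored items. An item whose chance is already small can be subsampled.

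Let $u$ assign a positive multiplier to each stored item, and zero to all others. The \emph{seat probability} $\pi_y(u)$ is the probability that $y\in S$ under $\mu_u$. For a $k$-DPP whose stored kernel matrix has rank $r<k$, we define $\pi_y(u)$ in the same way with $r$ in place of $k$. In both cases $\sum_y\pi_y(u)\le k$.

\begin{center}\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Subroutine: Thin}$(M)$\\
When $y$ arrives, store it with $u_y=1$ and an independent uniform $U_y\in(0,1)$.\\
While more than $M$ items are stored:
\begin{enumerate}
\item Select the stored item $y$ with the smallest $\pi_y(u)$, breaking ties by arrival order.
\item Double $u_y$. If now $U_y>1/u_y$, discard $y$ and set $u_y=0$.
\end{enumerate}
\end{minipage}}\end{center}

SMC runs this subroutine twice. One copy supplies the intensities, and the other supplies the batches. Using two copies keeps the batches independent of the intensities.

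\begin{center}\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm: SMC}\\
\textbf{Input:} $k$ and $\delta\in(0,1)$. Set $R=\lceil\ln(3k/\delta)\rceil$ and $M=\lceil24kcR\rceil$.
\begin{enumerate}
\item During the pass, run two independent copies of Thin$(M)$.
\item Let $u$ be the final multipliers of the first copy. Define $q_y=2c\,f_y(u)$, and let $S_0$ be the lexicographically first set of positive weight stored by that copy.
\item For each $y$ stored by the second copy, with variable $U_y$, draw a unit-rate Poisson process on $(0,\infty)$ whose first point is $-\ln(1-U_y)$. Let $N_y^{(r)}$ count its points in $((r-1)q_y,rq_y]$. For all other items let $N_y^{(r)}=0$.
\item Run $R$ rounds of MC from $S_0$ with these batches, and output $S_R$.
\end{enumerate}
\end{minipage}}\end{center}

The value $q_y$ is needed only for stored items, and it depends only on $y$ and the items of the first copy.

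\subsection{Analysis of the SMC Algorithm}

\begin{theorem}\label{thm:smc}
For every arrival order and every $\delta\in(0,1)$, SMC makes one pass and never stores more than
\[
2M+2=O\big(k\log k\,\log(k/\delta)\big)
\]
items, with $O(1)$ numbers each. The law of its output is within total variation distance $\delta$ of $\mu$. For a $k$-DPP, its expected running time is $n\cdot\mathrm{poly}(k,\log(1/\delta))$, counting a kernel evaluation as one step.
\end{theorem}

The storage bound holds by construction. What needs proof is that Thin discards nothing that the sampler will ask for.

\begin{lemma}\label{lem:thin}
Let $\eta\in(0,1)$ and $M\ge16k\ln(2k/\eta)$. The final multipliers of Thin$(M)$ always satisfy $g(u)>0$. With probability at least $1-\eta$, the following both hold at the end of the stream:
\begin{itemize}
\item[(i)] every item with $U_y\le Mp_y/(4k)$ is stored;
\item[(ii)] $p_y/2\le f_y(u)\le3p_y$ for every $y\in V$.
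\end{itemize}
\end{lemma}

To avoid a union bound over items or over time, we track $k$ numbers that play the role of eigenvalues. For a real vector $x$, the polynomial $t\mapsto g(t\one-x)$ has degree $k$ and real coefficients. It has no root with positive imaginary part, so its roots are real. Call them $\lambda_1(x)\ge\dots\ge\lambda_k(x)$, and let $\Phi(x)=\sum_ie^{\lambda_i(x)}$.

\begin{lemma}\label{lem:eig}
For every real vector $x$ and item $y$:
\begin{itemize}
\item[(a)] $\lambda_1(x+se_y)$ is nondecreasing in $s$;
\item[(b)] if $x\ge0$ and $g(x)>0$, then $\lambda_k(x)>0$ and $p_y/\lambda_1(x)\le f_y(x)\le p_y/\lambda_k(x)$;
\item[(c)] if $s$ is a bounded random variable with $\E e^{p_ys}\le1$, then $\E\Phi(x+se_y)\le\Phi(x)$.
\end{itemize}
\end{lemma}

Both lemmas and Theorem~\ref{thm:smc} are proved in Appendix~\ref{app:smc}.

The summaries can also be merged. Suppose that disjoint parts of $V$ are processed separately, each satisfying the assumptions of Section~\ref{sec:setting}. To merge two summaries of Thin, take their union and run the while loop. The proof of Lemma~\ref{lem:thin} covers any fixed tree of such merges. So the error bound of Theorem~\ref{thm:smc} holds, with the same $M$, for any number of machines.

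\section{Comparison to Adaptive Sampling}\label{sec:comp}

\subsection{Outline of the Algorithm}

Adaptive sampling picks $k$ rows one after another. Each row is picked with probability proportional to its squared distance from the span of the earlier ones. The product of these squared distances is the determinant that volume sampling calls for. The distortion comes from the normalizing constants, which depend on the earlier picks. It is this process that \cite{DV} runs in $O(k)$ passes and \cite{MRWZ} simulates in one.

\subsection{Problematic Scenarios}

The distortion is not an artifact of the analysis. Even a perfect simulation of adaptive sampling can be told apart from volume sampling by looking at a single output.

\begin{theorem}\label{thm:adaptive}
For every even $k$, there is a $(3k/2)\times k$ matrix on which adaptive sampling and volume sampling, as distributions on $k$-sets, are at total variation distance at least $1-2e^{-k/250}$.
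\end{theorem}

A second scenario defeats every one-pass algorithm, and shows that some form of repulsion is needed. A \emph{nonsymmetric} $k$-DPP has weights $\det L_S$ for a matrix with $L+L^\top\succeq0$. Such a kernel lets items attract each other.

\begin{theorem}\label{thm:nonsym}
Any one-pass algorithm that samples from every nonsymmetric $2$-DPP on $n$ items with total variation error at most $1/2$ must store at least $2(n-1)/5$ items.
\end{theorem}

\section{Applications}\label{sec:app}

We first specialize Theorem~\ref{thm:smc} to the question of \cite{DV}.

\begin{corollary}
Let the rows of $A\in\mathbb{R}^{n\times d}$, of rank at least $k$, arrive in any order. With one pass and $O(dk\log k\log(k/\delta))$ numbers of memory, one can output $k$ rows that, under a suitable coupling, equal an exact volume sample with probability at least $1-\delta$.
\end{corollary}

The memory bound includes the work space, since one can compute with the smaller of the two Gram matrices of the stored rows \cite{KT}. Guarantees for volume sampling now transfer to streams, outside an event of probability $\delta$. One example is the optimal factor $k+1$ for the expected squared error of approximating $A$ with $k$ of its rows \cite{DRVW}.

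For a graph, represent the edge $\{i,j\}$ by the vector $e_i-e_j$. With $k=m-1$, volume sampling is the uniform distribution on spanning trees.

\begin{corollary}
Let the edges of a connected graph on $m$ vertices arrive in any order. With one pass, storing $O(m\log m\log(m/\delta))$ edges and as many numbers, one can output a spanning tree whose law is within total variation distance $\delta$ of uniform.
\end{corollary}

Here $f_y(u)$ is an effective resistance in the stored graph, and $\pi_y(u)$ is $u_y$ times one. Conjugate gradients computes these exactly in polynomial time and linear work space. A tree from $\mu_w$ is drawn by contracting or deleting one edge at a time, using the same computation. Both corollaries also hold in one round of distributed communication.

\section{Discussion}\label{sec:disc}

We have shown that $k$-DPPs and other strongly Rayleigh distributions can be sampled in one pass, with storage within logarithmic factors of the output size. The seating rule enters through the analysis. It finds an exact sample inside every batch, and this is what makes the rounds contract.

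Several questions remain. Our bound has two logarithmic factors, one for the size of a batch and one for the number of rounds, and we do not know whether either is needed. Our error can be made very small but is not zero, and an exact sampler with $\tilde O(k)$ items would be interesting. We have not tried to optimize the constants.

The assumptions could also be relaxed. For the bases of a general matroid, (F1) can fail, and we do not know whether $\tilde O(k)$ items suffice. It is also natural to ask for a sampler that allows deletions, as the adaptive sampler of \cite{MRWZ} does.

\begin{thebibliography}{99}\small
\bibitem{AD} N.~Anari and M.~Derezi\'nski. Isotropy and log-concave polynomials: accelerated sampling and high-precision counting of matroid bases. FOCS, 2020.
\bibitem{ALV} N.~Anari, Y.~P.~Liu and T.-D.~Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. FOCS, 2022.
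\bibitem{AOR} N.~Anari, S.~Oveis Gharan and A.~Rezaei. Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. COLT, 2016.
\bibitem{BTA} S.~Barthelm\'e, N.~Tremblay and P.-O.~Amblard. A faster sampler for discrete determinantal point processes. AISTATS, 2023.
\bibitem{BBL} J.~Borcea, P.~Br\"and\'en and T.~Liggett. Negative dependence and the geometry of polynomials. J.~Amer.~Math.~Soc., 2009.
\bibitem{Br} P.~Br\"and\'en. Polynomials with the half-plane property and matroid theory. Adv.~Math., 2007.
\bibitem{CDV} D.~Calandriello, M.~Derezi\'nski and M.~Valko. Sampling from a $k$-DPP without looking at all items. NeurIPS, 2020.
\bibitem{CLV} D.~Calandriello, A.~Lazaric and M.~Valko. Distributed adaptive sampling for kernel matrix approximation. AISTATS, 2017.
\bibitem{CMM} M.~B.~Cohen, C.~Musco and C.~Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. SODA, 2017.
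\bibitem{DCV} M.~Derezi\'nski, D.~Calandriello and M.~Valko. Exact sampling of determinantal point processes with sublinear time preprocessing. NeurIPS, 2019.
\bibitem{DWH} M.~Derezi\'nski, M.~K.~Warmuth and D.~Hsu. Unbiased estimators for random design regression. JMLR, 2022.
\bibitem{DR} A.~Deshpande and L.~Rademacher. Efficient volume sampling for row/column subset selection. FOCS, 2010.
\bibitem{DRVW} A.~Deshpande, L.~Rademacher, S.~Vempala and G.~Wang. Matrix approximation and projective clustering via volume sampling. Theory of Computing, 2006.
\bibitem{DV} A.~Deshpande and S.~Vempala. Adaptive sampling and fast low-rank matrix approximation. RANDOM, 2006.
\bibitem{DPPR} D.~Durfee, J.~Peebles, R.~Peng and A.~B.~Rao. Determinant-preserving sparsification of SDDM matrices with applications to counting and sampling spanning trees. FOCS, 2017.
\bibitem{EKN} E.~N.~W.~Epperly, D.~Kressner and Y.~Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157, 2026.
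\bibitem{FM} T.~Feder and M.~Mihail. Balanced matroids. STOC, 1992.
\bibitem{HKPV} J.~B.~Hough, M.~Krishnapur, Y.~Peres and B.~Vir\'ag. Determinantal processes and independence. Probability Surveys, 2006.
\bibitem{IMOR} P.~Indyk, S.~Mahabadi, S.~Oveis Gharan and A.~Rezaei. Composable core-sets for determinant maximization problems via spectral spanners. SODA, 2020.
\bibitem{KL} J.~Kelner and A.~Levin. Spectral sparsification in the semi-streaming setting. Theory of Computing Systems, 2013.
\bibitem{KT} A.~Kulesza and B.~Taskar. Determinantal point processes for machine learning. Foundations and Trends in Machine Learning, 2012.
\bibitem{KPPS} R.~Kyng, J.~Pachocki, R.~Peng and S.~Sachdeva. A framework for analyzing resparsification algorithms. SODA, 2017.
\bibitem{MRWZ} S.~Mahabadi, I.~Razenshteyn, D.~P.~Woodruff and S.~Zhou. Non-adaptive adaptive sampling on turnstile streams. STOC, 2020.
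\bibitem{PP} R.~Pemantle and Y.~Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. Combin.~Probab.~Comput., 2014.
\bibitem{RSS} J.~Rosenski, O.~Shamir and L.~Szlak. Multi-player bandits -- a musical chairs approach. ICML, 2016. arXiv:1512.02866.
\bibitem{SZ} Z.~Song and R.~Zhang. Hyperbolic concentration, anti-concentration, and discrepancy. RANDOM, 2022.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

Besides (F1) and (F2), we need three classical inequalities.
\begin{itemize}
\item (Golden--Thompson) For real symmetric matrices, $\tr e^{X+Y}\le\tr(e^Xe^Y)$.
\item (Ville) A nonnegative supermartingale that starts at $z$ ever exceeds $z/\eta$ with probability at most $\eta$.
\item (Hoeffding) The average of $m$ independent variables in $[0,1]$ exceeds its mean by $s$ with probability at most $e^{-2ms^2}$, and likewise in the other direction.
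\end{itemize}

\subsection{Proofs for the MC Sampler}\label{app:mc}

\subsubsection{Proof of Lemma~\ref{lem:plant}}

Let $P_q$ be the mass function of $\Poi(q)$. For every integer vector $\nu\ge0$ and every set $B$, we have $P_q(\nu-\one_B)=P_q(\nu)\,(\nu/q)^B$. Both sides vanish if $\nu_y=0$ for some $y\in B$. Therefore
\[
\Pr(S=B,\ N+\one_S=\nu)=P_q(\nu)\,\frac{\omega(B)(\nu/q)^B}{g(\one)},
\qquad
\Pr(N+\one_S=\nu)=P_q(\nu)\,\frac{g(\nu/q)}{g(\one)}.
\]
Dividing gives (a). For (b),
\[
\E f_a(w)=\sum_{\nu:\,g(\nu/q)>0}P_q(\nu)\frac{\partial_ag(\nu/q)}{g(\one)}
\le\frac{\E\,\partial_ag(N/q)}{g(\one)}=\frac{\partial_ag(\one)}{g(\one)}=p_a.
\]
The second-to-last equality holds because $\partial_ag$ is affine in each coordinate, and the coordinates of $N/q$ are independent with mean one. \qed

\subsubsection{Proof of Lemma~\ref{lem:chairs}}

For a set $T$ with $\Pr_\mu(T\subseteq S)>0$ and an item $y\notin T$, let $p_y^T=\Pr_\mu(y\in S\mid T\subseteq S)$. This is the limit of $f_y(\one+s\one_T)$ as $s\to\infty$, so $p_y^T\le p_y$ by (F1).

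Consider the following game, which starts with $k$ empty chairs. Each item $y$ tries to sit at the times of an independent Poisson process of rate $p_y$. If the seated set is $T$ and $y\notin T$ tries, then $y$ sits with probability $p_y^T/p_y$, and otherwise collides. A seated item stays for good, and its later tries are ignored.

In state $T$, item $y$ sits at rate $p_y^T$, and these rates sum to $k-|T|$. So the probability that $y_1,\dots,y_k$ sit in this order is
\[
\prod_{j=1}^k\frac{p_{y_j}^{\{y_1,\dots,y_{j-1}\}}}{k-j+1}=\frac{\mu(\{y_1,\dots,y_k\})}{k!}.
\]
Hence the final seated set $S^*$ has law $\mu$. The number of empty chairs decreases by one at a rate equal to its current value, so its mean at time $\tau$ is $ke^{-\tau}$. Thus all chairs are filled by time $\tau$ with probability at least $1-ke^{-\tau}$.

Let $N_y$ be the number of tries of $y$ up to time $\tau$, plus an independent Poisson variable of mean $q_y-\tau p_y$. Then $N\sim\Poi(q)$. If all chairs are filled by time $\tau$, every member of $S^*$ has tried by then, so $\one_{S^*}\le N$. \qed

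\subsubsection{Proof of Lemma~\ref{lem:contract}}

Let $W$ be the transport distance between distributions on $k$-sets, that is, the least expected value of $D$ over all couplings.

\paragraph{The effect of one item.} We claim that for $w\ge0$ with $g(w)>0$, an item $a$ and $h>0$,
\begin{equation}\label{eq:one}
W(\mu_w,\mu_{w+he_a})\le\min\{1,hf_a(w)\}.
\end{equation}
The laws conditioned on $a\in S$ and on $a\notin S$ do not depend on the coordinate $w_a$. So the two distributions are mixtures of the same two laws. With $f=f_a(w)$, the probabilities that they give to $a\in S$ differ by
\[
\frac{(w_a+h)f}{1+hf}-w_af=\frac{hf\,(1-w_af)}{1+hf}\le\min\{1,hf\}.
\]
If this difference is zero, the distributions are equal. Otherwise both conditional laws are defined, and they are at distance at most $1$ by (F2). This proves \eqref{eq:one}.

\paragraph{The effect of all differing items.} Use the same batch $N$ in both runs, and let $v=N/q$. Define $X_a=\min\{1,f_a(v)/q_a\}$ if $g(v)>0$, and $X_a=1$ otherwise. The two runs sample from $\mu_w$ and $\mu_{w'}$, where $w=v+\one_S/q$ and $w'=v+\one_{S'}/q$.

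Move from each of $w$ and $w'$ to $v+\one_{S\cup S'}/q$ by adding the missing items one at a time. Every vector on the way is at least $v$, and $g$ is positive at it. By \eqref{eq:one} with $h=1/q_a$, (F1) and the triangle inequality,
\begin{equation}\label{eq:sum}
W(\mu_w,\mu_{w'})\le\sum_{a\in S\triangle S'}X_a.
\end{equation}

\paragraph{Every item is replaceable.} Write $N=N'+N''$ with independent $N',N''\sim\Poi(q/2)$. Apply Lemma~\ref{lem:chairs} to $N'$ with $\tau=c/2$. This gives $S^*\sim\mu$, independent of $N''$, such that $\one_{S^*}\le N'$ except with probability $ke^{-c/2}=e^{-8}$.

Put $v^*=(N''+\one_{S^*})/(q/2)$. When $\one_{S^*}\le N'$ we have $v\ge v^*/2$. In that case $g(v)>0$, and $f_a(v)\le2f_a(v^*)$ by (F1). Lemma~\ref{lem:plant}(b), with intensities $q/2$, gives $\E f_a(v^*)\le p_a$. Hence
\[
\E X_a\le e^{-8}+\frac{2p_a}{q_a}\le e^{-8}+\frac18.
\]
The sum in \eqref{eq:sum} has $2D(S,S')$ terms, and $2(e^{-8}+1/8)<1/e$. Using an optimal coupling for each value of $N$ completes the proof. \qed

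\subsection{Proofs for the SMC Algorithm}\label{app:smc}

\subsubsection{Pro\subsubsection{Proof of Lemma~\ref{lem:eig}}

Fix $x$ and $y$, and write $\lambda_i=\lambda_i(x)$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. We show that changing the coordinate $x_y$ acts on these numbers like a rank-one update of $\Lambda$. Consider the real rational function
\[
h(t)=\frac{\partial_yg(t\one-x)}{g(t\one-x)}.
\]
Suppose $\operatorname{Im}t>0$ and $h(t)\ne0$. Since $g$ is affine in coordinate $y$, it vanishes at $t\one-x-e_y/h(t)$. All other coordinates of this point have positive imaginary part, so coordinate $y$ does not. This gives $\operatorname{Im}(1/h(t))\ge\operatorname{Im}t>0$. Hence $\operatorname{Im}h\le0$ throughout the upper half-plane.

The poles of $h$ are among the $\lambda_i$. Near a pole, $h(t)\sim\alpha(t-\lambda_i)^{-j}$ with real $\alpha\neq0$, and the sign condition forces $j=1$ and $\alpha>0$. Also $t\,h(t)\to p_y$ as $t\to\infty$. So there is $b\in\mathbb{R}^k$ with
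\[
h(t)=\sum_{i=1}^k\frac{b_i^2}{t-\lambda_i},\qquad\|b\|^2=p_y.
\]
By the matrix determinant lemma, for every real $s$,
\[
g(t\one-x-se_y)=g(t\one-x)\,(1-s\,h(t))=g(\one)\det(tI-\Lambda-s\,bb^\top).
\]
Thus the numbers $\lambda_i(x+se_y)$ are the eigenvalues of $\Lambda+s\,bb^\top$, which proves (a).

For (b), if $t\le0$ then $g(t\one-x)=(-1)^kg(x+|t|\one)\ne0$. So all $\lambda_i$ are positive. By homogeneity, $f_y(x)=-h(0)=\sum_ib_i^2/\lambda_i$, which lies between $p_y/\lambda_1$ and $p_y/\lambda_k$.

For (c), the Golden--Thompson inequality gives
\[
\Phi(x+se_y)\le\tr\big(e^\Lambda e^{s\,bb^\top}\big)=\Phi(x)+\frac{e^{p_ys}-1}{p_y}\,b^\top e^\Lambda b.
\]
Now take expectations. \qed

\subsubsection{Proof of Lemma~\ref{lem:thin}}

Call one iteration of the while loop a \emph{step}. Define $w_y=u_y$ for stored items, $w_y=0$ for discarded items, and $w_y=1$ for items that have not arrived. The vector $w$ starts at $\one$, changes only in steps, and ends at the final $u$.

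The selected item is determined by the outcomes of the earlier steps. Given these outcomes, its variable $U_y$ is uniform on $(0,1/w_y)$. So a step replaces $w_y$ by $2w_y$ or by $0$, each with conditional probability $1/2$. In particular, the expected number of steps is at most $2n$. Steps on items with $p_y=0$ do not affect $g$, and we ignore them.

\paragraph{Seat probabilities are overestimates.} We claim that $g(w)>0$ at all times, and that the selected item satisfies
\begin{equation}\label{eq:sel}
w_yf_y(w)\le\pi_y(u)\le k/M.
\end{equation}
The second inequality holds because more than $M$ seat probabilities sum to at most $k$. Since $k/M<1$, discarding the selected item cannot make a positive $g(u)$ vanish. Under the assumptions of Section~\ref{sec:setting}, the seat probabilities are therefore always defined.

For the first inequality, assume inductively that $g(w)>0$. If $g(u)>0$, it is (F1). Otherwise $\mu$ is a $k$-DPP. Write $L$ as a Gram matrix, and let the stored vectors span a space $H$ of dimension $r<k$. By (F1),
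\[
w_yf_y(w)\le u_yf_y\big(u+\varepsilon(w-u)\big)\qquad\text{for }0<\varepsilon\le1.
\]
As $\varepsilon\to0$, the distribution $\mu_{u+\varepsilon(w-u)}$ concentrates on sets $T\cup Q$ in which $T$ is a stored basis of $H$ and no item of $Q$ is stored. Such sets exist by basis extension. For them, $\det L_{T\cup Q}$ is $\det L_T$ times the squared volume of the projection of $Q$ onto $H^\perp$. The second factor does not depend on $T$, so the right-hand side tends to $\pi_y(u)$. This proves \eqref{eq:sel}. Finally, $w_yf_y(w)<1$ implies that $g(w)$ stays positive after the step.

\paragraph{Two supermartingales.} Let $\theta=M/(8k)$, so that $\ln(2k/\eta)\le\theta/2$. Stop the process as soon as $\lambda_1(w)>2$. At the start of any step of the stopped process, \eqref{eq:sel} and Lemma~\ref{lem:eig}(b) give
\begin{equation}\label{eq:small}
p_yw_y\le\frac{2k}{M}=\frac1{4\theta}
\end{equation}
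for the selected item. Call an item \emph{touched} once it has been selected. By \eqref{eq:small}, a touched item has $\theta p_y\le1/4$, and $\theta p_yw_y\le1/2$ at all times up to and including the stopping time.

For each sign $\sigma=\pm1$, define a vector $x^\sigma$ by $x_y^\sigma=\sigma\theta$ for untouched items, and by
\[
x_y^\sigma=\sigma\theta+\frac1{p_y}\ln\frac{1+\sigma\theta p_yw_y}{1+\sigma\theta p_y}
\]
for touched items. The two expressions agree when $w_y=1$. A step that changes $w_y$ to $w_y'$ changes only coordinate $y$ of $x^\sigma$, by an amount $s$ with
\[
e^{p_ys}=\frac{1+\sigma\theta p_yw_y'}{1+\sigma\theta p_yw_y}.
\]
This ratio has conditional mean one. By Lemma~\ref{lem:eig}(c), $\Phi(x^\sigma)$ is a nonnegative supermartingale, and it starts at $ke^{\sigma\theta}$. By Ville's inequality, with probability at least $1-\eta$, for both signs and at all times,
\begin{equation}\label{eq:good}
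\lambda_1(x^\sigma)\le\sigma\theta+\ln(2k/\eta)\le\sigma\theta+\theta/2.
\end{equation}

\paragraph{Conclusion.} Assume \eqref{eq:good}. Since $\ln(1+z)\le z$, a touched item has $x_y^\sigma\ge\ln(1+\sigma\theta p_yw_y)/p_y$. For $0\le z\le1/2$, concavity gives $\ln(1+z)\ge0.8z$ and $\ln(1-z)\ge-1.4z$. Therefore
\[
x^{+1}\ge0.8\,\theta w\qquad\text{and}\qquad x^{-1}\ge-1.4\,\theta w,
\]
and these inequalities also hold at untouched coordinates, where $w_y=1$. The function $\lambda_1$ is positively homogeneous, and $\lambda_1(-w)=-\lambda_k(w)$. So Lemma~\ref{lem:eig}(a) and \eqref{eq:good} give
\[
\lambda_1(w)\le\frac{1.5}{0.8}<2\qquad\text{and}\qquad\lambda_k(w)\ge\frac{0.5}{1.4}>\frac13.
\]
In particular, the process is never stopped. Part (ii) now follows from Lemma~\ref{lem:eig}(b). For part (i), an item discarded in a step that began with multiplier $w_y$ has $U_y>1/(2w_y)\ge Mp_y/(4k)$, by \eqref{eq:small}.

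For a tree of merges, list the steps of all machines in an order consistent with the tree. The argument used only that $u$ is the restriction of $w$ to a set of more than $M$ stored items, determined by earlier outcomes. So it applies unchanged. \qed

\subsubsection{Proof of Theorem~\ref{thm:smc}}

We have $16k\ln(6k/\delta)\le32kR\le M$, so Lemma~\ref{lem:thin} applies to each copy with $\eta=\delta/3$. It also shows that $S_0$ exists.

Define an \emph{ideal run}, in which every item of $V$ receives a Poisson process in step 3, whether or not it is stored. The first point is $-\ln(1-U_y)$, with $U_y$ taken from the second copy, and the later gaps are fresh exponential variables. These are independent unit-rate Poisson processes, and they are independent of the first copy.

Condition on an outcome of the first copy that satisfies Lemma~\ref{lem:thin}(ii). Then $q$ and $S_0$ are fixed, and
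\[
cp_y\le q_y\le6cp_y\qquad\text{for all }y.
\]
The batches of the ideal run are independent draws from $\Poi(q)$. By Theorem~\ref{thm:mc}, its output is within $ke^{-R}\le\delta/3$ of $\mu$.

If an item $y$ occurs in any batch of the ideal run, then
\[
U_y\le-\ln(1-U_y)\le Rq_y\le6cRp_y\le\frac{Mp_y}{4k}.
\]
So whenever the second copy satisfies Lemma~\ref{lem:thin}(i), all such items are stored. In that case SMC and the ideal run have the same batches, and can be coupled to give the same output. Adding the failure probabilities of the two copies gives total error at most $\delta$.

For a $k$-DPP, $g(w)$ is, up to sign, a coefficient of the characteristic polynomial of the matrix $(\sqrt{w_xw_y}\,L_{xy})$, and $\partial_yg(w)=g(w+e_y)-g(w)$. So each of the $O(n)$ expected steps takes $\mathrm{poly}(M)$ time. The set $S_0$ is found greedily. Each round of MC samples from a $k$-DPP on at most $2M$ items, which takes $\mathrm{poly}(M)$ time \cite{DR,KT}. \qed

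\subsection{Proofs for Section~\ref{sec:comp}}

\subsubsection{Proof of Theorem~\ref{thm:adaptive}}

Take a block-diagonal matrix with $k/2$ blocks, each with rows $a=(3,0)$, $b=(3,1)$ and $z=(0,1)$. Both samplers choose two rows from each block. All three pairs have squared determinant $9$. So volume sampling chooses $\{a,b\}$ with probability $1/3$, independently across blocks.

Adaptive sampling can be run in continuous time, with each row picked at a rate equal to its current squared distance. The blocks are orthogonal, so they evolve independently. Within a block, the first row is $a$ or $b$ with probability $19/20$. The other two rows are then equally far from its span. So the pair $\{a,b\}$ has probability $19/40$.

The threshold $0.404$ is more than $0.07$ away from both $1/3$ and $19/40$. Under either sampler, the fraction of blocks that choose $\{a,b\}$ falls on the wrong side of this threshold with probability at most $e^{-0.0049k}\le e^{-k/250}$, by Hoeffding's inequality. \qed

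\subsubsection{Proof of Theorem~\ref{thm:nonsym}}

Let the items $1,\dots,n$ arrive in order. Draw $j$ uniformly from $\{1,\dots,n-1\}$, and set
\[
L=I+3n\,(e_je_n^\top-e_ne_j^\top).
\]
Then $L+L^\top=2I$. Every pair has determinant $1$, except that $\{j,n\}$ has determinant $1+9n^2$. So $\mu(\{j,n\})\ge9/10$, and the algorithm must output $j$ with probability at least $2/5$.

Nothing that the algorithm can evaluate before item $n$ arrives depends on $j$. If it stores at most $s$ items, then $j$ is stored at that moment with probability at most $s/(n-1)$. Hence $s\ge2(n-1)/5$. \qed

\end{document}
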